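# ONE TARGET, ONE PLANAR INEQUALITY: A SHORT CONVERGENCE PROOF FOR POSITION-AWARE PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Position-Aware Preconditioning (PA) updates two-dimensional parameter cells by a finite scaling and rotation. Zhao et al. (2026) prove that its gradient version has an $O(1/T)$ stationarity rate by first establishing smoothness of the objective along a curved update path. We give a shorter proof from one inequality in the complex plane: each cell moves closer to the point that an ordinary gradient step of size $1/L$ would reach. Squared distances add across cells, so the ordinary descent lemma finishes the argument. The proof keeps the original hypotheses and rate constant, and it covers a strictly larger range of step sizes. Two quadratic examples show that this range is optimal up to an absolute factor.

## 1 INTRODUCTION

Rotary positional embeddings (RoPE) act on query and key coordinates in pairs (Su et al., 2021). The weights that produce these coordinates therefore split into two-dimensional *cells*. Position-Aware Preconditioning (Zhao et al., 2026) reads an optimizer's proposal for a cell as a stretch and a turn. It applies the whole stretch and a fraction $p$ of the turn. The main convergence result of that work, its Theorem 4.2, bounds the smallest gradient norm along the iterates when the proposals are gradient steps.

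The difficulty is that a turn follows a circle, whereas a gradient step follows a line. Even at $p=1$, the two updates have different endpoints. The original proof handles this by differentiating the curved path twice and deriving a modified smoothness constant along it.

The path, however, can be left out. For an objective with an $L$-Lipschitz gradient, the usual quadratic upper bound is a round bowl centered at the gradient step of size $1/L$. Call this center the *target*. Height in the bowl depends only on distance to the target. It therefore suffices to ask how much closer each cell gets, which is a question about points in a plane.

**Contribution.** We answer this question and deduce the theorem in two steps.

First, we show that if the proposal covers a sufficiently small fraction $\lambda$ of the way to a target, then PA multiplies the squared distance to that target by at most $1-\lambda p$. This statement does not involve the objective.

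Second, we take $\lambda=\eta L$, where $\eta$ is the step size, and sum over cells. This gives the original bound with a larger step-size threshold. The argument needs no interpolating curve, preconditioner matrix, weighted norm, or auxiliary scale margin. Appendix A contains the entire proof.

### 1.1 Related Work

**Descent along curved updates.** The closest work is Appendix D of Zhao et al. (2026), the only earlier proof of the theorem that we know. We keep its outer induction, in which a nonincreasing objective keeps the gradient bounded. Its central lemma is a smoothness bound for the objective composed with the update map, of the kind used by Boumal et al. (2019) for optimization on manifolds. Analyses of other angular optimizers work with a retraction (Hübler et al., 2026) or expand the displacement into radial and tangential terms (Xu et al., 2026). Our proof uses only the distance from the endpoint to the target.

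**Inexact gradient methods.** Gradient descent with relative error is classical (Polyak, 1987). Bounds of the form $\|C(d)-d\|^2\le(1-q)\|d\|^2$ are standard for gradient compression (Stich et al., 2018), and Ajalloeian & Stich (2020) derive nonconvex rates from them. Our passage from distance to descent is this known argument, written out in full. What we add is that the finite PA update satisfies such a bound for the reference step $1/L$, with exactly the value of $q$ that the theorem requires.

## 2 How a PA Step Approaches Its Target

We start with the planar question from Sec. 1.

**From cells to complex numbers.** Identify $\mathbb R^2$ with $\mathbb C$. Let $w\ne0$ be a cell, $\delta\in\mathbb C$ a proposed increment, and $p\in(0,1]$ the cell's multiplier. The PA update is

$$\widehat w=(1+s)\,e^{\mathrm ip\phi}\,w,\qquad\text{where}\quad \delta/w=s+\mathrm i\phi,\quad s,\phi\in\mathbb R. \tag{1}$$

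This is the finite update in Algorithm 1 of Zhao et al. (2026). Indeed, with $r=|w|$, $e_r=w/r$, and $e_\phi=\mathrm ie_r$, the real and imaginary parts of $\delta/w$ are $\langle\delta,e_r\rangle/r$ and $\langle\delta,e_\phi\rangle/r$.

**Measuring progress.** Suppose the target is $w+d$ and the proposal is $\delta=\lambda d$. The following lemma, proved in Appendix A.1, bounds the distance that remains after the update.

**Lemma 2.1** (A PA step approaches its target)**.** *Let $w,d\in\mathbb C$ with $w\neq0$, let $p\in(0,1]$, and let $\lambda>0$ satisfy $\lambda(1+2|d|/|w|)\le1$. Then the update (1) with $\delta=\lambda d$ has $|s|<1/2$ and satisfies*

$$|\widehat w-(w+d)|^2\le(1-\lambda p)\,|d|^2. \tag{2}$$

The reason is that PA departs from the additive step in two ways. It withholds a fraction $1-p$ of the turn, and it bends the remaining turn along a circle. Withholding leaves progress proportional to $p$. The bending error is quadratic in the step and also carries a factor $p$. The progress therefore absorbs the bending error under a condition independent of $p$.

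## 3 From Planar Progress to Convergence

Sec. 2 concerns one cell and an arbitrary target. We now let the gradient choose the targets of all cells at once.

### 3.1 The Convergence Guarantee

The parameter vector $\mathbf W\in\mathbb R^n$ consists of disjoint cells $w_c$ and possibly some other coordinates. At iteration $t$, the proposal is $-\eta\nabla f(\mathbf W_t)$. Each cell applies Eq. (1) to its part of the proposal, with a fixed multiplier $p_c$. Every other coordinate adds its part unchanged. All norms are Euclidean.

**Theorem 3.1** (Convergence of PA with a larger threshold)**.** *Suppose $f:\mathbb R^n\to\mathbb R$ is differentiable, $\nabla f$ is $L$-Lipschitz with $L>0$, and $f\ge f_{\inf}$. Suppose also that $0<p_{\min}\le p_c\le1$ for all cells, and that $|w_c|\ge r_{\min}>0$ at all iterates. Set*

$$\Delta_f=f(\mathbf W_0)-f_{\inf},\qquad M=\sqrt{2L\Delta_f},\qquad \eta_0=\frac1{L+2M/r_{\min}}. \tag{3}$$

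*Then, whenever $0<\eta\le\eta_0$ and $T\ge1$,*

$$\min_{0\le t<T}\|\nabla f(\mathbf W_t)\|^2\le\frac1T\sum_{t=0}^{T-1}\|\nabla f(\mathbf W_t)\|^2\le\frac{2\Delta_f}{\eta\,p_{\min}T}. \tag{4}$$

Appendix A.2 gives the proof. The threshold can be read directly from Lemma 2.1. For a cell with gradient $g_c$, the choices $d=-g_c/L$ and $\lambda=\eta L$ turn its hypothesis into $\eta(L+2|g_c|/|w_c|)\le1$.

### 3.2 Comparison with the Original Theorem and Proof

**Strength.** The hypotheses and the right-hand side of Eq. (4) are those of Theorem 4.2 in Zhao et al. (2026). For $\Delta_f>0$, their Eq. (D.5) selects a margin $c_r\in(0,1)$ and uses the threshold

$$\min\left\{\frac1{L(1+c_r)^2+(2+c_r)M/r_{\min}},\ \frac{c_rr_{\min}}M\right\}.$$

The first entry is smaller than $\eta_0$ for every $c_r$, so Theorem 3.1 covers all of their step sizes. For $\Delta_f=0$, the initial point is a minimizer and stays fixed at any step size.

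**What is removed.** The original proof bounds the velocity and acceleration of each cell's path, combines cells through a fourth-power norm inequality, and integrates to obtain a new smoothness constant. It then proves descent in a norm weighted by the current preconditioner.

One could avoid the path by adapting the argument of Boumal et al. (2019) for compact submanifolds. That route still needs global bounds on both the displacement and its linearization error, a bound on the pairing of that error with the gradient, and the preconditioner inequalities. Here Eq. (2) replaces all of these, and combining cells is just adding squares.

**Why the target is the step of size $1/L$.** The standard relative-error estimate at step size $\eta\le1/L$ gives a decrease of $\frac\eta2(1-m)\|\nabla f\|^2$, where $m$ bounds the squared relative error (Ajalloeian & Stich, 2020). Recovering Eq. (4) this way at $p_{\min}=1$ would require $m=0$, which fails whenever a cell turns. Measuring against the farther target uses the slack in $\eta L<1$ and preserves the constant.

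### 3.3 Sharpness of the Step-Size Threshold

Eq. (3) contains one restriction from smoothness and one from the cell radius. Both are needed.

**Proposition 3.2** (Order-sharpness of the threshold)**.** *Fix $L,\Delta_f,r_{\min}>0$ and $p_{\min}\in(0,1]$. Any threshold that depends only on these quantities and can replace $\eta_0$ in Theorem 3.1 is smaller than $(2+4\pi)\eta_0$.*

Appendix B gives two examples. In one, the cell overshoots the minimizer and oscillates. In the other, it makes a full turn and returns to its starting point. The convergence proof does not use this proposition.

## 4 Conclusion

The convergence theorem for PA follows from a planar distance inequality and the ordinary descent lemma, with the original constant and a larger step-size range. Like the original theorem, the result concerns the exact finite update with gradient proposals, no weight decay, and an assumed lower bound on cell norms. We do not treat the separate extensions to stochastic or general base directions.

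## A Proof of the Convergence Guarantee

### A.1 The planar inequality

We use the elementary bounds $|e^{\mathrm ix}-1|\le|x|$ and $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ for real $x$.

*Proof of Lemma 2.1.* Put $\varepsilon=|s+\mathrm i\phi|=\lambda|d|/|w|$. The hypothesis reads $\lambda+2\varepsilon\le1$, so $|s|\le\varepsilon<1/2$. By Eq. (1),

$$\frac{\widehat w-w-\lambda d}{w}=\big(e^{\mathrm ip\phi}-1-\mathrm ip\phi\big)+s\big(e^{\mathrm ip\phi}-1\big)-\mathrm i(1-p)\phi.$$

Since $p^2\le p$ and $|s\phi|\le\varepsilon^2/2$, each of the first two terms has modulus at most $p\varepsilon^2/2$. The third has modulus at most $(1-p)\varepsilon$. Using $\varepsilon|w|=\lambda|d|$ and the triangle inequality,

$$|\widehat w-w-d|\le(p\varepsilon+1-p)\lambda|d|+(1-\lambda)|d|=\big(1-\lambda p(1-\varepsilon)\big)|d|.$$

Squaring proves Eq. (2), because

$$\big(1-\lambda p(1-\varepsilon)\big)^2\le1-2\lambda p(1-\varepsilon)+\lambda^2p=1-\lambda p\,(2-2\varepsilon-\lambda)\le1-\lambda p.\qquad\square$$

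### A.2 Summing over cells and iterations

The ordinary descent lemma (Nesterov, 2004, Lemma 1.2.3) states that a function with an $L$-Lipschitz gradient satisfies $f(\mathbf X)\le f(\mathbf W)+\langle\mathbf g,\mathbf X-\mathbf W\rangle+\frac L2\|\mathbf X-\mathbf W\|^2$ for all $\mathbf X,\mathbf W$, where $\mathbf g=\nabla f(\mathbf W)$. Completing the square gives

$$f(\mathbf X)\le f(\mathbf W)-\frac{\|\mathbf g\|^2}{2L}+\frac L2\|\mathbf X-\mathbf Y\|^2,\qquad\mathbf Y=\mathbf W-\mathbf g/L. \tag{A.1}$$

*Proof of Theorem 3.1.* Suppose $f(\mathbf W_t)\le f(\mathbf W_0)$, as holds at $t=0$, and set $\mathbf W=\mathbf W_t$. Taking $\mathbf X=\mathbf Y$ in Eq. (A.1) and using $f(\mathbf Y)\ge f_{\inf}$ gives $\|\mathbf g\|\le M$.

Lemma 2.1 now applies to every cell with $d=-g_c/L$ and $\lambda=\eta L$, since

$$\lambda\big(1+2|d|/|w_c|\big)\le\eta\,(L+2M/r_{\min})\le1.$$

In particular, every scale factor $1+s$ is positive. In each coordinate outside the cells, the step multiplies the squared distance to $\mathbf Y$ by $(1-\lambda)^2\le1-\lambda p_{\min}$. Adding all squared distances yields

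$$\|\mathbf W_{t+1}-\mathbf Y\|^2\le(1-\eta Lp_{\min})\,\|\mathbf g\|^2/L^2.$$

Taking $\mathbf X=\mathbf W_{t+1}$ in Eq. (A.1) therefore gives

$$f(\mathbf W_{t+1})\le f(\mathbf W_t)-\frac{\eta p_{\min}}2\|\nabla f(\mathbf W_t)\|^2. \tag{A.2}$$

Thus $f(\mathbf W_{t+1})\le f(\mathbf W_0)$, and Eq. (A.2) holds for all $t$ by induction. Summing over $t<T$ and using $f(\mathbf W_T)\ge f_{\inf}$ proves Eq. (4). $\square$

## B Two Examples Limiting the Step Size

*Proof of Proposition 3.2.* Take a single cell with multiplier $p=1$, initial value $w_0=r_{\min}$, and objective $f(w)=\frac L2|w-y|^2$, where $|y-w_0|=M/L$. The gradient $L(w-y)$ is $L$-Lipschitz, and with $f_{\inf}=0$ the initial gap is $M^2/(2L)=\Delta_f$.

*Overshooting.* Let $y=r_{\min}+M/L$ and $\eta=2/L$. All proposals are real, so $\phi=0$ and $\widehat w=2y-w$. The iterates alternate between $r_{\min}$ and $r_{\min}+2M/L$.

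*A full turn.* Let $y=r_{\min}+\mathrm iM/L$ and $\eta=2\pi r_{\min}/M$. Then $\delta/w_0=2\pi\mathrm i$, so $\widehat w=w_0$ and the iterates stay fixed.

In both examples, the scale factors are positive, every iterate has modulus at least $r_{\min}$, and every gradient has norm $M>0$. Hence Eq. (4) fails for large $T$. A valid threshold $\bar\eta$ must therefore satisfy $\bar\eta<2/L$ and $\bar\eta<2\pi r_{\min}/M$, which give

$$\bar\eta/\eta_0=\bar\eta L+2\bar\eta M/r_{\min}<2+4\pi.\qquad\square$$
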